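\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\hq}{\widehat q_n}

\title{A short proof of fast rates in multi-group learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SCGS26} proved that the reduction of multi-group learning to sleeping
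experts attains a fast rate on every group that satisfies a Bernstein
condition. We prove their theorem by applying Markov's inequality once, to a
single product. The hypotheses are unchanged, the constants are smaller, and
no concentration inequality is imported. The same product gives the slow and
intermediate rates. It is also the weight maintained by a known online
strategy, for which we obtain a fast rate free of $\log\log n$.
\end{abstract}

\section{Introduction}

Multi-group learning \citep{RY21} asks for one predictor that, on each of many
overlapping subpopulations, does nearly as well as the benchmark best suited
to that subpopulation. Following the online work of \citet{BL20},
\citet{TH22} reduced the problem to prediction with sleeping experts and
obtained excess risks of order $1/\sqrt n$. They also obtained rates of order
$1/n$ when every group has a perfect benchmark. That realizable case was
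studied further by \citet{ADHL26}, \citet{BDH26} and \citet{Oko26}.

\citet{SCGS26} replaced realizability by a group-wise version of the Bernstein
condition of \citet{BM06}. They showed that the reduction adapts to this
condition whenever its online subroutine has a second-order regret bound in
the sense of \citet{GSE14}. Their proof rests on a version of Freedman's
inequality obtained by peeling. It applies this inequality to the
instantaneous regrets and again to their squares, intersects the two events,
and solves two quadratic inequalities for the excess risk. This note gives a
direct proof.

\subsection{The problem}

Let $(X,Y)$ take values in $\cX\times\cY$. We are given a finite class $\cF$
of predictors $\cX\to\cY$, a loss $\ell:\cY\times\cY\to[0,1]$, and a finite
family $\cG$ of groups $g\subseteq\cX$ with $\Prob(X\in g)>0$. For each group,
fix a minimizer $f_g^\star$ of $\E[\ell(f(X),Y)\mid X\in g]$ over $f\in\cF$.

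A randomized predictor $q$ assigns to each $x$ a distribution
$q(\,\cdot\mid x)$ on $\cF$. Its excess risk on $g$ is
\[
\cE_g(q)=\E\Bigl[\,\sum_{f\in\cF}q(f\mid X)\,\ell(f(X),Y)
-\ell(f_g^\star(X),Y)\Bigm|X\in g\Bigr].
\]
From $n\ge3$ independent copies $(X_t,Y_t)$ of $(X,Y)$, we want to build one
$q$ whose excess risk on each group is small in terms of the expected number
of observations in that group,
\[
n_g=n\,\Prob(X\in g).
\]

\paragraph{Notation.}
$D_t$ denotes the first $t$ observations, and $\log$ is the natural logarithm.
All sets and maps are assumed measurable. When $q$ depends on the sample,
$\cE_g(q)$ is computed with the sample held fixed.

\subsection{Outline and contributions}

Section~\ref{sec:reminder} recalls the predictor. Section~\ref{sec:fast}
states the main result and proves it in full.

\paragraph{One product for all rates.}
Let $W_t$ be the instantaneous regret against the best benchmark of a group.
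We study $\prod_t(1+\eta W_t)$ for a fixed $\eta$. A large excess risk makes
this product large with high probability, whereas a second-order regret bound
keeps it small on every sample. Comparing the two proves Theorem~7 and
Corollary~9 of \citet{SCGS26}, which together form their main result, for
every subroutine that they cover. A different $\eta$, chosen only in the
analysis, gives the slow rate on the remaining groups.

\paragraph{A self-contained account.}
Appendix~\ref{app:iprod} proves that a suitable subroutine exists, so no
regret bound has to be taken on trust. Section~\ref{sec:ext} removes
$\log\log n$ for that subroutine and states the intermediate rates. We do not
revisit the other results of \citet{SCGS26}, namely the examples of the
Bernstein condition, the lower bounds, and the extension to VC classes.

\section{Reminder on the reduction to sleeping experts}
\label{sec:reminder}

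\subsection{Auxiliary setting: sleeping experts}

Let $\cA$ be a finite set of experts \citep[see][]{FSSW97}. In round $t$, a
strategy uses the past rounds to choose a distribution $p_t$ on $\cA$ with
positive entries. It then sees a nonempty set $\cA_t\subseteq\cA$ of active
experts and losses $\ell_{t,a}\in[0,1]$. Its own loss and its instantaneous
regret against $a$ are
\begin{equation}\label{eq:r}
\widehat\ell_t=\frac{\sum_{a\in\cA_t}p_{t,a}\,\ell_{t,a}}
{\sum_{a\in\cA_t}p_{t,a}},
\qquad
r_{t,a}=\ind{a\in\cA_t}\,\bigl(\widehat\ell_t-\ell_{t,a}\bigr)\in[-1,1].
\end{equation}
We write $R_{T,a}=\sum_{t\le T}r_{t,a}$ and $V_{T,a}=\sum_{t\le T}r_{t,a}^2$.

\subsection{From sleeping experts to a multi-group predictor}
\label{sec:reduction}

\paragraph{The predictor.}
We use the reduction of \citet{TH22} in the form given by \citet{SCGS26}. Run
a strategy on $\cA=\cF\times\cG$. In round $t$, expert $(f,g)$ is active when
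$X_t\in g$, and its loss is $\ell(f(X_t),Y_t)$. Each positive distribution $p$
on $\cA$ defines a randomized predictor $q^p$, and the output is the average
of those visited:\footnote{A point that lies in no group affects no excess
risk. Define $q^p$ arbitrarily there, and pass such a sample point to the
strategy as a round in which all experts are active with loss $0$. Every
$r_{t,a}$ then vanishes, and the identities below remain true.}
\begin{equation}\label{eq:predictor}
q^p(f\mid x)=\frac{\sum_{g\ni x}p_{(f,g)}}
{\sum_{f'\in\cF}\sum_{g\ni x}p_{(f',g)}},
\qquad
\hq=\frac1n\sum_{t=1}^n q^{p_t}.
\end{equation}

\paragraph{Its excess risk.}
Fix a group $g$ and set
\[
w_g(p;x,y)=\ind{x\in g}\Bigl(\sum_{f\in\cF}q^p(f\mid x)\,\ell(f(x),y)
-\ell(f_g^\star(x),y)\Bigr).
\]
The instantaneous regret against the expert $(f_g^\star,g)$ is
$W_t=w_g(p_t;X_t,Y_t)$. With $m_t=\E[W_t\mid D_{t-1}]$ and
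$s_t=\E[W_t^2\mid D_{t-1}]$, define
\[
R=\sum_{t=1}^nW_t,\qquad V=\sum_{t=1}^nW_t^2,\qquad
M=\sum_{t=1}^nm_t,\qquad S=\sum_{t=1}^ns_t.
\]
The vector $p_t$ is a function of $D_{t-1}$, which is independent of
$(X_t,Y_t)$. Hence $m_t$ and $s_t$ are the first two moments of $w_g(p;X,Y)$,
evaluated at $p=p_t$. In particular $m_t=\Prob(X\in g)\,\cE_g(q^{p_t})$. Since
$\cE_g$ is affine, we get the usual online-to-batch identity
\begin{equation}\label{eq:M}
M=n_g\,\cE_g(\hq).
\end{equation}

\section{Fast rates: upper bounds from a single product}
\label{sec:fast}

\subsection{The two conditions and the main result}

The first condition is a regret bound for the subroutine. The next lemma,
proved in Appendix~\ref{app:iprod}, states it and shows that it can be met.

\begin{lemma}\label{lem:second}
There are a strategy and a numerical constant $C\ge1$ such that, for all active
sets and losses, all $T\ge3$ and all $a\in\cA$,
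\begin{equation}\label{eq:second}
R_{T,a}\le C_T\sqrt{V_{T,a}}+C_T^2,
\qquad\text{where}\quad C_T=C\sqrt{\log|\cA|+\log\log T}.
\end{equation}
\end{lemma}

The second condition concerns the data
\citep[Definition~6]{SCGS26}.

\begin{definition}\label{def:bernstein}
Group $g$ satisfies the Bernstein condition with constant $\gamma_g>0$ if, for
every positive distribution $p$ on $\cF\times\cG$,
\[
\E\bigl[w_g(p;X,Y)^2\bigr]\le\gamma_g\,\E\bigl[w_g(p;X,Y)\bigr].
\]
\end{definition}

\begin{theorem}\label{thm:main}
Build $\hq$ by \eqref{eq:predictor} from any strategy. If $g$ satisfies the
Bernstein condition with constant $\gamma_g$, then for every $\delta\in(0,1)$,
with probability at least $1-\delta$,
\[
\cE_g(\hq)\le\frac{2}{n_g}
\Bigl(R_{n,(f_g^\star,g)}+(4\gamma_g+2)\log(1/\delta)\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
If, in addition, the strategy satisfies \eqref{eq:second} with some constant
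$C$, then with probability at least $1-\delta$,
\[
\cE_g(\hq)\le
\frac{(8\gamma_g+6)\,C^2\bigl(\log(|\cF||\cG|)+\log\log n\bigr)
+(8\gamma_g+4)\log(1/\delta)}{n_g}.
\]
\end{corollary}

These bounds imply the original ones term by term. Theorem~7 of
\citet{SCGS26} has $(8\gamma_g+4)\log\bigl((\log_2n)/\delta\bigr)$ in place of
$(4\gamma_g+2)\log(1/\delta)$. Their Corollary~9 has $8\gamma_g+8$ in place of
$8\gamma_g+6$, and its confidence term is
$32(\gamma_g+1)\log\bigl((2\log_2n)/\delta\bigr)$.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Fix a deterministic $\eta\in(0,1/2]$, so that $|\eta W_t|\le1/2$, and let
\[
K=\prod_{t=1}^n(1+\eta W_t).
\]

\emph{Step 1: a lower bound on $K$.}
For $|x|\le1/2$ we have $\frac1{1+x}=1-x+\frac{x^2}{1+x}\le1-x+2x^2$. Hence
\[
\E\Bigl[\frac1{1+\eta W_t}\Bigm|D_{t-1}\Bigr]
\le1-\eta m_t+2\eta^2s_t\le e^{-\eta m_t+2\eta^2s_t}.
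\]
The positive, $D_t$-measurable factor
$e^{\eta m_t-2\eta^2s_t}/(1+\eta W_t)$ thus has conditional mean at most $1$.
By the tower rule, the product $e^{\eta M-2\eta^2S}/K$ of these factors has
mean at most $1$. By Markov's inequality, with probability at least
$1-\delta$,
\begin{equation}\label{eq:lower}
\eta M-2\eta^2S\le\log K+\log(1/\delta).
\end{equation}
The Bernstein condition, applied at each $p_t$, gives $0\le S\le\gamma_gM$. So
if $\eta\le1/(4\gamma_g+2)$, then $2\eta S\le M/2$, and \eqref{eq:M} and
\eqref{eq:lower} yield
\begin{equation}\label{eq:key}
n_g\,\cE_g(\hq)\le\frac2\eta\bigl(\log K+\log(1/\delta)\bigr).
\end{equation}

\emph{Step 2: upper bounds on $K$.}
For $|x|\le1/2$ we have $\log(1+x)\le x-x^2/4$: the right side minus the left
vanishes at $0$, and its derivative $\frac{x(1-x)}{2(1+x)}$ has the sign of
$x$. Therefore
\begin{equation}\label{eq:upper1}
\log K\le\eta R-\eta^2V/4\le\eta R.
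\end{equation}
If the strategy satisfies \eqref{eq:second}, substitute
$R\le C_n\sqrt V+C_n^2$ in the middle expression and complete the square:
\begin{equation}\label{eq:upper2}
\log K\le(1+\eta)\,C_n^2-\bigl(C_n-\eta\sqrt V/2\bigr)^2\le(1+\eta)\,C_n^2.
\end{equation}
Now take $\eta=1/(4\gamma_g+2)$ in \eqref{eq:key}. Then \eqref{eq:upper1}
gives the theorem and \eqref{eq:upper2} gives the corollary.
\end{proof}

\paragraph{Discussion.}
A second-order regret bound involves the observed squares $V$, while the
Bernstein condition controls their conditional means $S$. \citet{SCGS26}
compare $M$ with $R$, and then $V$ with $S$. The fixed-parameter form of
Freedman's inequality \citep[Theorem~1]{BLLRS11} would already spare them the
peeling, but substituting it leaves both comparisons in place. The proof above
never compares $V$ with $S$. The curvature of the logarithm supplies the term
$-\eta^2V/4$, which absorbs $\eta C_n\sqrt V$ on every sample.

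The ingredients have precedents. \citet{GSE14} and \citet{Win17} turned
second-order regret bounds into stochastic fast rates. The closest argument is
that of \citet{KGE16}, who treat Bernstein conditions and also absorb $V$ into
an exponential moment at a fixed rate. They pass through the central condition
and a separate lemma that adds a quadratic term to the exponent. Their
conclusion bounds the realized regret, which would still have to be converted
into an excess risk. Here Step~1 does the work of all three stages.

Products such as $K$ come from the Prod algorithm of \citet{CMS07}. For
independent variables, lower bounds on such products in terms of
$\E[x^2/(1+x)]$ underlie the off-policy guarantees of \citet{SAAC24} and
\citet{RKKJ25}; see also \citet{LJ25}. Inequality~\eqref{eq:lower} is a
conditional version of that device, and we do not claim it as a new
concentration inequality. Our contribution is to use $K$ as the only link
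between regret and excess risk.

\subsection{Groups where the Bernstein condition fails}

The predictor depends on neither $\gamma_g$ nor the $\eta$ of the proof, and
\eqref{eq:lower} and \eqref{eq:upper2} do not use the Bernstein condition. Let
the strategy satisfy \eqref{eq:second}, and put
$\Lambda=C_n^2+\log(1/\delta)$. For any group and any fixed
$\eta\in(0,1/2]$, these two inequalities give, with probability at least
$1-\delta$,
\begin{equation}\label{eq:all}
M\le2\eta S+2\Lambda/\eta.
\end{equation}

\begin{proposition}\label{prop:slow}
If the strategy satisfies \eqref{eq:second}, then for every $g\in\cG$ and
$\delta\in(0,1)$, we have $\cE_g(\hq)\le4\sqrt{\Lambda/n_g}$ with probability
at least $1-\delta$.
\end{proposition}

\begin{proof}
Let $\eta=\sqrt{\Lambda/n_g}$. If $\eta>1/2$, the claim follows from
$\cE_g\le1$. Otherwise use \eqref{eq:M} and \eqref{eq:all}, noting that
$S\le n_g$ because $W_t^2\le\ind{X_t\in g}$.
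\end{proof}

Replacing $\delta$ by $\delta/|\cG|$ makes the guarantees simultaneous. With
probability at least $1-\delta$, one predictor then has the fast rate on all
groups that satisfy the Bernstein condition and the slow rate on all others.

\section{Extensions}
\label{sec:ext}

\paragraph{A fast rate without $\log\log n$.}
The strategy of Appendix~\ref{app:iprod} guarantees directly that
$K\le k(k+1)|\cF||\cG|$ when $\eta=2^{-k}$; see \eqref{eq:iprod}. For this
strategy Step~2 is not needed. If $g$ satisfies the Bernstein condition, take
$k=\lceil\log_2(4\gamma_g+2)\rceil$, so that
$\eta\le1/(4\gamma_g+2)$ and $2/\eta\le16\gamma_g+8$. By \eqref{eq:key}, with
probability at least $1-\delta$,
\[
\cE_g(\hq)\le\frac{16\gamma_g+8}{n\,\Prob(X\in g)}\,
\log\frac{k(k+1)\,|\cF||\cG|}{\delta}.
\]
The cost of adaptation is now doubly logarithmic in $\gamma_g$ and does not
grow with $n$.

\paragraph{Intermediate rates.}
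Under the Bernstein condition with exponent $\alpha$ of
\citet[Appendix~E]{SCGS26}, a third choice of $\eta$ gives the rate
$(\Lambda/n_g)^{1/(2-\alpha)}$ that they sketch.
Appendix~\ref{app:intermediate} proves it with explicit constants.

\appendix

\section{A second-order strategy: proof of Lemma~\ref{lem:second}}
\label{app:iprod}

The strategy and its analysis are known. It is iProd \citep{KE15} with a
discrete prior on learning rates, adapted to sleeping experts in the standard
way \citep{CV09,GSE14}. Its rates do not change over time, which avoids the
recursion handled in \citet[Appendix~G]{SCGS26}.

\paragraph{Algorithm iProd.}
For $k\ge1$, let $\eta_k=2^{-k}$ and $\pi_k=1/(k(k+1))$, so that
$\sum_k\pi_k=1$. Define
\[
K_{t,a,k}=\prod_{s\le t}(1+\eta_kr_{s,a})
\qquad\text{and play}\qquad
p_{t,a}\propto\sum_{k\ge1}\pi_k\,\eta_k\,K_{t-1,a,k}.
\]
Since $0<K_{t,a,k}\le(3/2)^t$, the series converge and the weights are
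positive.

\begin{proof}[Proof of Lemma~\ref{lem:second}]
In round $t$, the sum $\sum_{a,k}\pi_kK_{t,a,k}$ changes by a multiple of
$\sum_ap_{t,a}r_{t,a}$, which is zero by \eqref{eq:r}. The sum therefore stays
equal to $|\cA|$. Its terms are positive, so
\begin{equation}\label{eq:iprod}
K_{T,a,k}\le k(k+1)\,|\cA|\qquad\text{for all }T,\ a,\ k.
\end{equation}

Fix $T\ge3$ and $a$. Let $J=\lceil\log_2T\rceil$ and
$B=\log\bigl(J(J+1)|\cA|\bigr)>1$. For $|x|\le1/2$ we have
$\log(1+x)\ge x-x^2$: the difference vanishes at $0$, and its derivative
$\frac{x(1+2x)}{1+x}$ has the sign of $x$. Taking logarithms in
\eqref{eq:iprod} thus gives
\[
R_{T,a}\le\eta_kV_{T,a}+B/\eta_k\qquad\text{for }k\le J.
\]
Choose the least $k$ with $\eta_k^2V_{T,a}\le B$. Then $k\le J$, because
$\eta_J^2V_{T,a}\le1/T$, and so $R_{T,a}\le2B/\eta_k$. If $k=1$, this bound is
$4B$. If $k>1$, minimality gives $4\eta_k^2V_{T,a}>B$, and the bound is at
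most $4\sqrt{BV_{T,a}}$. In both cases
\[
R_{T,a}\le4\sqrt{BV_{T,a}}+4B.
\]
Finally, $J\le3\log T$ and $J+1\le4\log T$, so
$B\le\log|\cA|+2\log\log T+\log12$. Since $\log\log T\ge\log\log3>0$, we have
$4\sqrt B\le C_T$ for a numerical constant $C$, which proves
\eqref{eq:second}.
\end{proof}

\section{Intermediate rates}
\label{app:intermediate}

\begin{proposition}
Let the strategy satisfy \eqref{eq:second}, and let $b>0$ and
$\alpha\in(0,1]$. Suppose that, for every positive distribution $p$, the
variable $w=w_g(p;X,Y)$ satisfies $\E[w]\ge0$ and
\[
\E[w^2]\le b\,\Prob(X\in g)^{1-\alpha}\,\E[w]^\alpha.
\]
Then for every $\delta\in(0,1)$, with $\Lambda=C_n^2+\log(1/\delta)$ and with
probability at least $1-\delta$,
\[
\cE_g(\hq)\le\varepsilon,\qquad\text{where}\quad
\varepsilon=\max\Bigl\{\Bigl(\frac{16\,b\Lambda}{n_g}\Bigr)^{1/(2-\alpha)},\
\frac{8\Lambda}{n_g}\Bigr\}.
\]
\end{proposition}

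\begin{proof}
Write $u=\cE_g(\hq)=M/n_g\ge0$. The hypothesis at each $p_t$ and the concavity
of $x\mapsto x^\alpha$ give $S\le b\,n_gu^\alpha$. Take
$\eta=4\Lambda/(n_g\varepsilon)$. By the definition of $\varepsilon$, we have
$\eta\le1/2$ and $2\eta b\le\varepsilon^{1-\alpha}/2$. Dividing
\eqref{eq:all} by $n_g$ gives
\[
u\le\tfrac12\,\varepsilon^{1-\alpha}u^\alpha+\tfrac12\,\varepsilon.
\]
If $u>\varepsilon$, the right side is smaller than $u$. Hence
$u\le\varepsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ardeshir et~al.(2026)]{ADHL26}
N.~Ardeshir, S.~Deng, D.~Hsu, and J.~Liu.
Group-realizable multi-group learning by minimizing empirical risk.
In \emph{ALT}, PMLR 313, 2026.

\bibitem[Bartlett and Mendelson(2006)]{BM06}
P.~L. Bartlett and S.~Mendelson.
Empirical minimization.
\emph{Probability Theory and Related Fields}, 135:311--334, 2006.

\bibitem[Bergam et~al.(2026)]{BDH26}
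N.~Bergam, S.~Deng, and D.~Hsu.
A one-inclusion graph approach to multi-group learning.
arXiv:2603.23208, 2026.

\bibitem[Beygelzimer et~al.(2011)]{BLLRS11}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire.
Contextual bandit algorithms with supervised learning guarantees.
In \emph{AISTATS}, 2011.

\bibitem[Blum and Lykouris(2020)]{BL20}
A.~Blum and T.~Lykouris.
Advancing subgroup fairness via sleeping experts.
In \emph{ITCS}, 2020.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem[Chernov and Vovk(2009)]{CV09}
A.~Chernov and V.~Vovk.
Prediction with expert evaluators' advice.
In \emph{ALT}, 2009.

\bibitem[Freund et~al.(1997)]{FSSW97}
Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth.
Using and combining predictors that specialize.
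In \emph{STOC}, 1997.

\bibitem[Gaillard et~al.(2014)]{GSE14}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
A second-order bound with excess losses.
In \emph{COLT}, 2014. arXiv:1402.2044.

\bibitem[Koolen and van Erven(2015)]{KE15}
W.~M. Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015. arXiv:1502.08009.

\bibitem[Koolen et~al.(2016)]{KGE16}
W.~M. Koolen, P.~Gr\"unwald, and T.~van Erven.
Combining adversarial guarantees and stochastic fast rates in online learning.
In \emph{NeurIPS}, 2016. arXiv:1605.06439.

\bibitem[Li and Jun(2025)]{LJ25}
Y.~Li and K.-S. Jun.
Second-order bounds for $[0,1]$-valued regression via betting loss.
arXiv:2507.12584, 2025.

\bibitem[Okoroafor(2026)]{Oko26}
P.~Okoroafor.
Sample-optimal multi-group learning with an ERM oracle.
arXiv:2610.15916, 2026.

\bibitem[Rothblum and Yona(2021)]{RY21}
G.~N. Rothblum and G.~Yona.
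Multi-group agnostic PAC learnability.
In \emph{ICML}, 2021.

\bibitem[Ryu et~al.(2025)]{RKKJ25}
J.~J. Ryu, J.~Kwon, B.~Koppe, and K.-S. Jun.
Improved offline contextual bandits with second-order bounds: betting and
freezing. In \emph{COLT}, 2025. arXiv:2502.10826.

\bibitem[Sakhi et~al.(2024)]{SAAC24}
O.~Sakhi, I.~Aouali, P.~Alquier, and N.~Chopin.
Logarithmic smoothing for pessimistic off-policy evaluation, selection and
learning. In \emph{NeurIPS}, 2024.

\bibitem[Sun et~al.(2026)]{SCGS26}
H.~Sun, E.~Chzhen, L.~Ganassali, and G.~Stoltz.
A general condition for fast rates in multi-group learning.
arXiv:2610.26198, 2026.

\bibitem[Tosh and Hsu(2022)]{TH22}
C.~Tosh and D.~Hsu.
Simple and near-optimal algorithms for hidden stratification and multi-group
learning. In \emph{ICML}, 2022.

\bibitem[Wintenberger(2017)]{Win17}
O.~Wintenberger.
Optimal learning with Bernstein online aggregation.
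\emph{Machine Learning}, 106:119--141, 2017. arXiv:1404.1356.

\end{thebibliography}

\end{document}
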